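# A Short Proof and a Correction of the Approximate Information State Bound for Asymmetric Actor-Critic

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sinha and Mahajan [1] bound the loss caused by compressing the history of a partially observable Markov decision process when the critic has access to the hidden state. We give a short proof of these bounds. The approximate value functions satisfy the three equations of the exact dynamic program up to explicit defects, so one subtraction yields all seven inequalities. The theorem in [1] cannot be proved exactly as printed: a three-state example violates its critic bound for total variation, and all seven of its bounds for the Wasserstein distance and for a maximum mean discrepancy. Our version holds for every integral probability metric, with no added hypothesis. It implies the six printed value and policy bounds, with the same constants, for total variation and whenever the non-expansion property used implicitly in [1] holds. In these cases it also gives the critic bound that the appendix of [1] actually derives.**

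## I. Introduction

### A. Motivation

When a partially observable Markov decision process (POMDP) is learned in a simulator, the critic may be given the hidden state even though the actor sees only the history [2]. In practice, both use a compressed history. The theory of approximate information states (AIS) [3] bounds the cost of such a compression in terms of one-step prediction errors. Sinha and Mahajan [1, Theorem 1] extend this theory to predictors that take the hidden state as an input. Later analyses of asymmetric actor-critic [4], [5] concern a different question, the finite-time behavior of learning algorithms.

The only proof of this theorem that we know is the one in [1]. It splits the action-value error into five terms, runs an induction for the optimal values, repeats it for a fixed policy, and treats the critic by a separate three-term estimate. One could instead average out the state and invoke [3], or the recent AIS bound of [6]. That route needs a similar splitting to verify the hypotheses, relies on the induction inside the cited theorem, and still leaves the critic to be treated.

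Our proof compares the two dynamic programs *before* the state is averaged out. The critic error then becomes the intermediate quantity of a single recursion, in which each AIS property is used once. The five-term splitting, the second induction and the separate critic estimate all disappear.

The tools are classical. Bounding an error through a defect in the Bellman equation is standard in model approximation [7], [8]. Treating maximization and policy averaging together as non-expansions is an idea of Littman and Szepesvári [9]. The direct comparison of a greedy policy's true value with the approximate optimal value appears, for example, in [6].

Our contribution is the short argument and the correction that it exposes. Theorem 1 is the corrected statement, and Corollary 1 recovers the constants of [1]. Sec. IV shows that the statement printed in [1] is false, so some correction is unavoidable.

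### B. Notation Used

Sets are written in sans serif, random variables in uppercase and their values in lowercase. The set of probability measures on $\mathsf X$ is $\Delta(\mathsf X)$. We write $\operatorname{span}(f)=\sup f-\inf f$, and $\operatorname{Lip}(f)$ for the Lipschitz constant of $f$. The expression $x=y\pm c$ means $|x-y|\le c$. As is implicit in [1], the action set is finite, all functions are measurable, and the integrals of rewards and value functions exist and are finite.

## II. Background

### A. Background on POMDPs

Consider a POMDP with state $S_t\in\mathsf S$, observation $Y_t\in\mathsf Y$, action $A_t\in\mathsf A$, reward $r(S_t,A_t)$, horizon $T$ and discount factor $\gamma\in(0,1]$. The history is $H_t=(Y_{1:t},A_{1:t-1})$, and $b_t(\cdot\mid h)$ is the law of $S_t$ given $H_t=h$. We abbreviate conditioning on $(S_t,H_t,A_t)=(s,h,a)$ by "$\mid s,h,a$". Under this conditioning $H_{t+1}=(h,a,Y_{t+1})$, and the law of $Y_{t+1}$ is determined by $(s,a)$.

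We write the usual history-based dynamic program in three stages. Set $V_{T+1}=0$ and, for $t=T,\dots,1$,

$$W_t(s,h,a)=r(s,a)+\gamma\,\mathbb E[V_{t+1}(H_{t+1})\mid s,h,a],\tag{1a}$$

$$Q_t(h,a)=\int_{\mathsf S}W_t(s,h,a)\,b_t(ds\mid h),\tag{1b}$$

$$V_t(h)=\max_a Q_t(h,a)\quad\text{or}\quad V_t(h)=\sum_a\pi_t(a\mid h)\,Q_t(h,a).\tag{1c}$$

The first choice in (1c) gives the optimal functions $(W^\star,Q^\star,V^\star)$. The second gives the functions $(W^\pi,Q^\pi,V^\pi)$ of a history-dependent policy $\pi$. We call $W$ the *critic*. It is the function $\tilde Q$ given by the recursions in [1, (9) and (13)]; see also Sec. IV-B.

### B. Background on integral probability metrics

A class $\mathfrak F$ of real functions determines an integral probability metric (IPM) [10] and a Minkowski functional:

$$d_{\mathfrak F}(\mu,\nu)=\sup_{f\in\mathfrak F}\Big|\int f\,d\mu-\int f\,d\nu\Big|,\qquad \rho(f)=\inf\{c>0: f/c\in\mathfrak F\}.$$

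Applying the first definition to $f/c$ and taking the infimum over admissible $c$ gives

$$d_{\mathfrak F}(\mu,\nu)\le\delta\quad\Longrightarrow\quad\int f\,d\nu=\int f\,d\mu\pm\delta\rho(f).\tag{2}$$

Any bound containing an infinite value of $\rho$ is read as vacuous. Three IPMs are considered in [1].

1) **Total variation:** $\mathfrak F=\{f:\operatorname{span}(f)\le1\}$ and $\rho=\operatorname{span}$.
2) **Wasserstein distance:** $\mathfrak F=\{f:\operatorname{Lip}(f)\le1\}$ and $\rho=\operatorname{Lip}$.
3) **Maximum mean discrepancy (MMD):** $\mathfrak F$ is the unit ball of a reproducing kernel Hilbert space, and $\rho$ is its norm.

We use the same symbols for the classes on different spaces. For a function $g(s,z,a)$, we put $\rho(g)=\sup_{z,a}\rho(g(\cdot,z,a))$.

## III. Representation loss with state information

### A. Approximate information state and its dynamic program

**Definition 1** ([1, Def. 2]): Let $\mathsf Z$ be a Banach space. An $(\varepsilon,\delta^{\mathsf Z},\delta^{\mathsf S})$-*AIS generator* consists of a map $\sigma$ from histories to $\mathsf Z$, a function $\hat r:\mathsf S\times\mathsf Z\times\mathsf A\to\mathbb R$, and kernels $\hat P^{\mathsf Z}:\mathsf S\times\mathsf Z\times\mathsf A\to\Delta(\mathsf Z)$ and $\hat P^{\mathsf S}:\mathsf Z\to\Delta(\mathsf S)$. For all $t,s,h,a$, with $z=\sigma(h)$, they must satisfy:

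(P1) **Reward error.** $|r(s,a)-\hat r(s,z,a)|\le\varepsilon$.

(P2) **Transition error.** $d_{\mathfrak F}\big(\mathbb P(\sigma(H_{t+1})\in\cdot\mid s,h,a),\ \hat P^{\mathsf Z}(\cdot\mid s,z,a)\big)\le\delta^{\mathsf Z}$.

(P3) **Belief error.** $d_{\mathfrak F}\big(b_t(\cdot\mid h),\ \hat P^{\mathsf S}(\cdot\mid z)\big)\le\delta^{\mathsf S}$.

Write $(\hat P^{\mathsf Z}f)(s,z,a)=\int f(z')\,\hat P^{\mathsf Z}(dz'\mid s,z,a)$. The approximate dynamic program of [1] is $\hat V_{T+1}=0$ and

$$\hat W_t=\hat r+\gamma\hat P^{\mathsf Z}\hat V_{t+1},\tag{3a}$$

$$\hat Q_t(z,a)=\int_{\mathsf S}\hat W_t(s,z,a)\,\hat P^{\mathsf S}(ds\mid z),\tag{3b}$$

$$\hat V_t(z)=\max_a\hat Q_t(z,a)\quad\text{or}\quad\hat V_t(z)=\sum_a\hat\pi_t(a\mid z)\,\hat Q_t(z,a).\tag{3c}$$

We mark the two choices by the superscripts $\star$ and $\hat\pi$. The policy $\hat\pi$ may vary with time. It is *greedy* if $\hat\pi_t(\cdot\mid\sigma(h))$ is supported on $\arg\max_a\hat Q^\star_t(\sigma(h),a)$ for all $t$ and $h$.

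### B. An upper bound on the loss

For either superscript, set $\beta_{T+1}=0$ and

$$\tilde\beta_t=\gamma\beta_{t+1}+\varepsilon+\gamma\delta^{\mathsf Z}\rho(\hat V_{t+1}),\qquad\beta_t=\tilde\beta_t+\delta^{\mathsf S}\rho(\hat W_t).\tag{4}$$

**Theorem 1:** *Suppose that (P1)–(P3) hold for some IPM. Let $\hat\pi$ be any policy on $\mathsf Z$ and let $\pi=\hat\pi\circ\sigma$. For all $t,s,h,a$, with $z=\sigma(h)$,*

$$|Q^\star_t(h,a)-\hat Q^\star_t(z,a)|\le\beta^\star_t,\tag{5}$$

$$|V^\star_t(h)-\hat V^\star_t(z)|\le\beta^\star_t,\tag{6}$$

$$|Q^\pi_t(h,a)-\hat Q^{\hat\pi}_t(z,a)|\le\beta^{\hat\pi}_t,\tag{7}$$

$$|V^\pi_t(h)-\hat V^{\hat\pi}_t(z)|\le\beta^{\hat\pi}_t,\tag{8}$$

$$|W^\pi_t(s,h,a)-\hat W^{\hat\pi}_t(s,z,a)|\le\tilde\beta^{\hat\pi}_t.\tag{9}$$

*If $\hat\pi$ is greedy, then also*

$$|Q^\star_t(h,a)-Q^\pi_t(h,a)|\le2\beta^\star_t,\tag{10}$$

$$|V^\star_t(h)-V^\pi_t(h)|\le2\beta^\star_t.\tag{11}$$

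The proof is in Appendix I.

The left sides of (5)–(11) are those of [1, (22)–(28)], in the same order. The constants in [1] are expressed through $\rho(\hat r)$ and $\rho(\hat V_t)$ alone. The next result puts ours in that form.

**Corollary 1:** *Suppose also that, for some $\kappa\ge0$, the approximate value functions under consideration satisfy*

$$\rho(\hat P^{\mathsf Z}\hat V_{t+1})\le\kappa\,\rho(\hat V_{t+1}),\qquad t=1,\dots,T.\tag{12}$$

*Then Theorem 1 holds with $\beta_t$ replaced by*

$$\alpha_t=\sum_{\tau=t}^T\gamma^{\tau-t}\Big[\varepsilon+\delta^{\mathsf S}\rho(\hat r)+\gamma(\delta^{\mathsf Z}+\kappa\delta^{\mathsf S})\rho(\hat V_{\tau+1})\Big]\tag{13}$$

*and with $\tilde\beta_t$ replaced by $\gamma\alpha_{t+1}+\varepsilon+\gamma\delta^{\mathsf Z}\rho(\hat V_{t+1})$, which is at most $\alpha_t$.*

*For total variation, (12) always holds with $\kappa=1$. For the Wasserstein distance, it holds whenever all the maps $s\mapsto\hat P^{\mathsf Z}(\cdot\mid s,z,a)$ are $\kappa$-Lipschitz.*

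The proof is in Appendix II.

### C. Comparison with the original statement

1) **Value and policy bounds.** With $\kappa=1$, (13) is exactly the constant in [1, (22)–(25), (27), (28)]. Step $(f)$ of the proof in [1] applies (P3) to the function $s\mapsto(\hat P^{\mathsf Z}\hat V_{t+1})(s,z,a)$, but charges only $\rho(\hat V_{t+1})$. It therefore uses (12) with $\kappa=1$, which does not follow from (P1)–(P3).

2) **Critic bound.** The constant printed in [1, (26)] is
$$\tilde\alpha^{\hat\pi}_t=\sum_{\tau=t}^T\gamma^{\tau-t}\big[\varepsilon+\gamma\delta^{\mathsf Z}\rho(\hat V^{\hat\pi}_{\tau+1})\big].\tag{14}$$
It omits the belief errors made after time $t$. The calculation in the appendix of [1] ends with a different bound, which is the one that Corollary 1 gives for $\kappa=1$.

3) **Greedy policies.** The proof in [1] uses $\hat Q^{\hat\pi}=\hat Q^\star$. Greediness is assumed only on the range of $\sigma$, and $\hat P^{\mathsf Z}$ may leave that range, so this identity is not automatic. Our proof does not need it.

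## IV. Counterexamples to the printed bounds

### A. A three-state model

Fix $\eta\in(0,1)$, $T=3$ and $\gamma=1$. Let $\mathsf S=\{0,\eta,1\}\subset\mathbb R$, $\mathsf A=\{0,1\}$ and $r(s,a)=s$. The initial state is uniform and $Y_t=S_t$. From $\eta$ and from $1$, the next state is always $1$. From $0$, action $0$ stays at $0$, and action $1$ leads to $0$ or $1$ with equal probability.

Take $\mathsf Z=\mathbb R$, $\sigma(h_t)=y_t$ and $\hat r(s,z,a)=s$. Let $\hat P^{\mathsf Z}(\cdot\mid s,z,a)$ be the true law of the next state given $(s,a)$. Then (P1) and (P2) hold with $\varepsilon=\delta^{\mathsf Z}=0$.

Let $\phi(z)$ be the point of $[\eta,1]$ nearest to $z$, and let $\hat P^{\mathsf S}(\cdot\mid z)$ be the law on $\{\eta,1\}$ with mean $\phi(z)$. The only error of this kernel is that it reads state $0$ as $\eta$. Thus (P3) holds whenever $\delta^{\mathsf S}$ is at least the distance between the point masses at $0$ and $\eta$.

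Working backward in (3) gives, for $t\le3$ and either choice in (3c),

$$\hat W_t(s,z,a)=s+3-t\quad(s\ne0),\qquad\hat Q_t(z,a)=\hat V_t(z)=\phi(z)+3-t.$$

Hence every policy is greedy. Let $\hat\pi$ always choose action $0$. At $t=1$ and $s=h=z=a=0$,

$$W^\pi_1=Q^\pi_1=V^\pi_1=0,\qquad\hat W_1=1+\eta,\qquad\hat Q_1=\hat V_1=2+\eta.$$

The optimal value at time $2$ is $\tfrac12$ in state $0$ and $2$ in state $1$. Therefore $Q^\star_1(0,0)=\tfrac12$ and $V^\star_1(0)=\tfrac54$. The seven left sides are as follows.

| Inequality in [1] | (22) | (23) | (24) | (25) | (26) | (27) | (28) |
|---|---|---|---|---|---|---|---|
| Left side | $\frac32+\eta$ | $\frac34+\eta$ | $2+\eta$ | $2+\eta$ | $1+\eta$ | $\frac12$ | $\frac54$ |

Each is at least $\tfrac12$. The printed right sides are $\tilde\alpha_1^{\hat\pi}=0$ in (26), and $\alpha_1$ or $2\alpha_1$ elsewhere, where

$$\alpha_1=\delta^{\mathsf S}\big[3\rho(\hat r)+\rho(\phi+1)+\rho(\phi)\big].$$

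1) **Total variation.** With $\delta^{\mathsf S}=1$, the critic bound (26) fails.

2) **Wasserstein distance.** Here $\delta^{\mathsf S}=\eta$ and $\alpha_1=5\eta$. All seven bounds fail for $\eta<1/20$.

3) **MMD.** Use the reproducing kernel Hilbert space of locally absolutely continuous functions on $\mathbb R$ with $\|f\|^2=f(0)^2+\int (f')^2<\infty$, and its restriction to $\mathsf S$. By the Cauchy–Schwarz inequality, we may take $\delta^{\mathsf S}=\sqrt\eta$. Extending $s\mapsto s$ by constants outside $[0,1]$ shows that $\rho(\hat r)\le1$. Also $\rho(\phi)^2=\eta^2+1-\eta\le1$, so $\rho(\phi+1)\le2$. Thus $\alpha_1\le6\sqrt\eta$, and all seven bounds fail for $\eta<1/576$.

The tolerances in [1] are required to be positive. The violations above are strict and all the values of $\rho$ involved are finite, so the violations persist for small $\varepsilon,\delta^{\mathsf Z}>0$.

The constants of Theorem 1 are attained in this model. For the Wasserstein distance, $\rho(\hat W_3)=1$ and $\rho(\hat W_2)=1/\eta$, so $\tilde\beta_2=\eta$ and $\beta_2=1+\eta$. Equality holds in (5) and (7)–(9) at $t=2$, $s=y_2=0$ and $a=0$.

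### B. The definition of the critic

In [1, (9)], the critic is written both as the right side of (1a) and as the expected return given $(s,h,a)$. These quantities differ in general. Both vanish at the point used in the table, so [1, (26)] fails under either reading.

Under the second reading, no bound that vanishes with the tolerances is possible. Let $T=2$ and $\gamma=1$, and let $S_1=S_2$ be uniform on $\{-1,1\}$. Take one action, one observation and $r(s,a)=s$. Let $\sigma\equiv0$ and $\hat r=r$, let $\hat P^{\mathsf Z}$ be the point mass at $0$, and let $\hat P^{\mathsf S}$ be uniform. All three tolerances are zero and $\hat W_1=s$, but the expected return given $S_1=s$ is $2s$. We therefore use (1a), as does the proof in [1].

## V. Conclusions

Properties (P1)–(P3) say that the approximate value functions nearly solve the exact dynamic program, once that program is written with the critic as an intermediate stage. One subtraction then bounds the critic, value and policy errors for every IPM. It also shows that the belief error should be weighted by the regularity of the approximate critic in the hidden state. For total variation, that regularity is controlled by the reward and the next value function. For other metrics, it also depends on the learned transition kernel.

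## Appendix I: Proof of Theorem 1

Pair a solution of (1) with a solution of (3), with superscripts $(\star,\star)$, or $(\pi,\hat\pi)$, or, when $\hat\pi$ is greedy, $(\pi,\star)$. Drop the superscripts, and let $M_{t,h}$ be the maximum or average over actions used in (1c). For $z=\sigma(h)$, equations (3) give

$$
\begin{aligned}
\hat W_t(s,z,a)&\overset{(a)}{=}r(s,a)+\gamma\,\mathbb E[\hat V_{t+1}(\sigma(H_{t+1}))\mid s,h,a]\ \pm\big(\varepsilon+\gamma\delta^{\mathsf Z}\rho(\hat V_{t+1})\big),\\
\hat Q_t(z,a)&\overset{(b)}{=}\int_{\mathsf S}\hat W_t(s,z,a)\,b_t(ds\mid h)\ \pm\delta^{\mathsf S}\rho(\hat W_t),\\
\hat V_t(z)&\overset{(c)}{=}M_{t,h}\,\hat Q_t(z,\cdot).
\end{aligned}
$$

Here $(a)$ uses (P1), (P2) and (2), and $(b)$ uses (P3) and (2). Step $(c)$ is (3c); for the pair $(\pi,\star)$, an average over maximizers equals the maximum.

Subtract these three lines from (1a)–(1c). Let $\|\cdot\|$ denote the supremum of the absolute value over all arguments, with $z=\sigma(h)$. Neither averaging nor maximizing increases the uniform distance between two functions, so

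$$
\begin{aligned}
\|W_t-\hat W_t\|&\le\gamma\|V_{t+1}-\hat V_{t+1}\|+\varepsilon+\gamma\delta^{\mathsf Z}\rho(\hat V_{t+1}),\\
\|V_t-\hat V_t\|\le\|Q_t-\hat Q_t\|&\le\|W_t-\hat W_t\|+\delta^{\mathsf S}\rho(\hat W_t).
\end{aligned}
$$

This is recursion (4) with inequalities. Since $V_{T+1}=\hat V_{T+1}=0$, backward induction gives

$$\|W_t-\hat W_t\|\le\tilde\beta_t,\qquad\|V_t-\hat V_t\|\le\|Q_t-\hat Q_t\|\le\beta_t,$$

where the constants carry the superscript of the approximate solution.

The pair $(\star,\star)$ gives (5) and (6), and the pair $(\pi,\hat\pi)$ gives (7)–(9). Adding the bounds for $(\star,\star)$ and $(\pi,\star)$ gives (10) and (11). ∎

## Appendix II: Proof of Corollary 1

The convex hull of $\mathfrak F$ defines the same IPM as $\mathfrak F$. Its Minkowski functional $\rho_0$ is sublinear and at most $\rho$. (For the three standard IPMs, $\rho_0=\rho$.) By (3a) and (12),

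$$\rho_0(\hat W_t)\le\rho(\hat r)+\gamma\kappa\,\rho(\hat V_{t+1}).$$

Apply Theorem 1 to the convex hull and substitute this inequality into (4). Unrolling the recursion gives (13) and the stated critic bound.

For total variation, $\hat P^{\mathsf Z}f$ takes values between $\inf f$ and $\sup f$, so (12) holds with $\kappa=1$. For the Wasserstein distance, (2) and the Lipschitz hypothesis give

$$|(\hat P^{\mathsf Z}f)(s,z,a)-(\hat P^{\mathsf Z}f)(s',z,a)|\le\kappa\operatorname{Lip}(f)\,d(s,s'),$$

where $d$ is the metric on $\mathsf S$. This is (12). ∎
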